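# A Second-Order Differential Equation System with Feedback Control for Monotone Variational Inequalities with Degenerate or Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality with a continuous monotone mapping, a closed convex set $\Omega\subseteq\mathbb R^n$, and differentiable convex inequality constraints. Wang, Chen, and Sun proved that the accumulation points of a second-order system with a controlled process are solutions. Their proof needs Lipschitz data, a saddle point, and a bounded dual trajectory. We add an anchor, an extrapolation, and a feedback step to the system and remove all three requirements. If the constraints are consistent, every accumulation point of the primal trajectory is a solution. If the variational inequality over the points of least constraint violation has a nonempty bounded solution set, as it always does for compact $\Omega$, the primal trajectory approaches that set, even when the constraints are inconsistent and no multiplier exists. If a saddle point exists, the whole trajectory converges to the one nearest the anchor, and the constraint violation and resolvent residual are $O(1/t)$. The results hold for mass $\mu$ and damping $\beta$ with $\mu<\beta^2$, provided that the step is capped below $1-\mu/\beta^2$. For $\mu>\beta^2$, trajectories can diverge.

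## 1. Introduction

The problem treated here is to find $x^*\in K=\{x\in\Omega\mid g(x)\le0\}$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in K.\tag{1}$$
Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and $g:\mathbb R^n\to\mathbb R^m$ has convex differentiable components. The Jacobian $\mathcal Jg$ is then continuous. The solution set is denoted by $\Omega^*$. For the general theory we refer to Facchinei and Pang [1].

Antipin [2] developed differential systems with a controlled process, which are continuous counterparts of the extragradient method of Korpelevich [3]. Antipin et al. [4] and Budak [5] studied regularized versions of first and second order. Wang et al. [6] applied a second-order controlled system to (1) and proved that its primal accumulation points are solutions. They use Lipschitz continuity of $F$, $g$, and $\mathcal Jg$, a saddle point of the Lagrange function, bounds on the dual trajectory and its velocity, and the damping conditions $\mu_i<\beta_i^2/2$.

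Stronger conclusions are known for other systems. Attouch and Maingé [7] and Boţ and Csetnek [8] proved convergence of second-order dynamics for cocoercive operators, and Boţ et al. [9] treated monotone Lipschitz operators. Boţ et al. [10] obtained the residual rate $o(1/t)$ for unconstrained monotone equations, with a system containing the time derivative of the operator. Sedlmayer et al. [11] gave a discrete constrained version for Lipschitz operators. Suh et al. [12] analyzed a differential inclusion with the anchor of Halpern [13], proving the rate $O(1/t)$ and convergence to the nearest zero. When these results are applied to the Lagrange formulation of (1), they need a saddle point. Recently, He [14] obtained $O(t^{-2})$ rates for convex minimization with nonlinear inequalities, and Wu et al. [15] gave a parameter-free algorithm for (1) with Lipschitz data and compact $\Omega$. Both assume Slater's condition.

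Penalty dynamics such as those of Boţ et al. [16] have no multiplier variable, but they impose an integrability condition linking the penalty parameter to the constraints. For inconsistent constraints, Dai and Zhang [17] and Andrews et al. [18] studied how augmented Lagrangian methods solve the problem of least violation. Those results concern convex minimization. Park and Ryu [19] used anchoring to detect inconsistency.

In this paper we construct one explicit second-order system that covers regular, degenerate, and inconsistent constraints for a general monotone $F$. It uses only values of $F$, $g$, and $\mathcal Jg$ and projections onto $\Omega$ and $\mathbb R^m_+$, and it is not told which case occurs. For $\mu<\beta^2$ and a suitably capped feedback step, Theorem 1 gives the following.

- The conclusion of [6] holds as soon as $K\ne\emptyset$.
- The primal trajectory approaches the least-violation solutions whenever they form a nonempty bounded set.
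- The whole trajectory converges, with resolvent residual $O(1/t)$, whenever a saddle point exists.

To our knowledge, no earlier explicit system has these properties for continuous monotone data. The advance over [10–12, 14, 15] lies in the class of problems solved, not in the exponent of the rate. Some change of the system in [6] is unavoidable: without the dual bound, its primal trajectory can rest at an infeasible point (Example 1).

Section 2 contains the estimates that do not involve time. Section 3 introduces the system and proves the convergence theorem. Section 4 gives three examples, one of which shows that the threshold $\beta^2$ cannot be raised.

## 2. Preliminaries

Let $\Pi_C$ be the projection onto a nonempty closed convex set $C$, and let $\Pi_+$ be the projection onto $\mathbb R^m_+$.

**Lemma 1** (see [1]). *Let $T$ be continuous and monotone on $C$.*

*(a) $\Pi_C$ is nonexpansive. A point $q\in C$ equals $\Pi_C(z)$ if and only if $\langle z-q,q-\zeta\rangle\ge0$ for all $\zeta\in C$.*

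*(b) A point $x\in C$ solves the variational inequality for $T$ on $C$ if and only if $\langle T(y),x-y\rangle\le0$ for all $y\in C$. It suffices to check this for $y\in C$ near $x$.*

*(c) The solution set is closed and convex. It is nonempty if $C$ is compact, and it is a single point if $T$ is strongly monotone.*

Write $z=(x,u)$ and put
$$Z=\Omega\times\mathbb R^m_+,\qquad G(z)=\big(F(x)+\mathcal Jg(x)^Tu,\ -g(x)\big).$$
The mapping $G$ is continuous on $\mathbb R^{n+m}$. It is monotone on $Z$, by the monotonicity of $F$ and the gradient inequality for $g$. Let $S$ be the solution set of the variational inequality for $G$ on $Z$. Its elements are the saddle points, or Karush–Kuhn–Tucker pairs, of (1). Their first components lie in $\Omega^*$, but $S$ may be empty when $\Omega^*$ is not.

The next lemma is the usual extragradient estimate [3].

**Lemma 2.** *Let $\hat z,h_0,h_1\in\mathbb R^{n+m}$. Put $\bar z=\Pi_Z(\hat z-h_0)$, $q=\Pi_Z(\hat z-h_1)$, $b_0=\hat z-\bar z$, and $b_1=\bar z-q$. Then, for every $p\in Z$,*
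$$\langle\hat z-q,\hat z-p\rangle\ge\langle h_1,\bar z-p\rangle+Q,\tag{2}$$
*where $Q=\|b_0\|^2+\langle b_0,b_1\rangle+\|b_1\|^2-\|h_1-h_0\|\|b_1\|$.*

*Proof.* Lemma 1(a) gives $\langle\hat z-q,q-p\rangle\ge\langle h_1,q-p\rangle$ and $\langle h_0,b_1\rangle\le\langle b_0,b_1\rangle$. The left side of (2) is therefore at least
$$\|b_0+b_1\|^2+\langle h_1,\bar z-p\rangle-\langle b_0,b_1\rangle-\langle h_1-h_0,b_1\rangle .$$
This implies (2). □

By Lemma 1(c), for $\alpha>0$ and each $z$ there is a unique $p=P(z)\in Z$ with $p=\Pi_Z(z-\alpha G(p))$. The *resolvent residual* $R(z)=z-P(z)$ satisfies
$$\langle R(z)-\alpha G(p),p-\zeta\rangle\ge0,\qquad\forall\zeta\in Z.\tag{3}$$
Adding two such inequalities and using monotonicity, we get
$$\langle R(z)-R(\tilde z),z-\tilde z\rangle\ge\|R(z)-R(\tilde z)\|^2.\tag{4}$$
Thus $R$ is nonexpansive, and its zero set is $S$. The mappings $P$ and $R$ occur only in the analysis.

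To include inconsistent constraints, let $\delta$ be the point of least norm in the closure of the convex set $g(\Omega)+\mathbb R^m_+$. Lemma 1(a) yields
$$\delta\ge0,\qquad\langle g(x)-\delta,\delta\rangle\ge0,\quad\forall x\in\Omega.\tag{5}$$
The set $K_\delta=\{x\in\Omega\mid g(x)\le\delta\}$ consists of the minimizers of $\|\Pi_+(g(x))\|$ over $\Omega$. Let $\Omega^*_\delta$, $S_\delta$, and $G_\delta=G+(0,\delta)$ be the objects obtained on replacing $g$ by $g-\delta$.

If $K\neq\emptyset$, then $\delta=0$ and nothing changes. If $\Omega$ is compact, then $K_\delta$ and $\Omega_\delta^*$ are nonempty and compact.

Fix a point $a\in\mathbb R^{n+m}$, called the anchor, and set
$$v=(0,-\alpha\delta),\qquad c_y=\|(y,0)-a\|+\alpha\|F(y)\|,\qquad\Gamma(x)=\|\Pi_+(g(x)-\delta)\|.$$

**Lemma 3.** *Let $z=(x,u)$, $p=P(z)=(p_x,p_u)$, and $\rho=R(z)-v$. Then*
$$\langle\rho,v\rangle\ge0,\qquad\|x-p_x\|\le\|\rho\|,\qquad\alpha\Gamma(p_x)\le\|\rho\|,\tag{6}$$
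$$\alpha\max\{\langle F(y),p_x-y\rangle,\langle F(y),x-y\rangle\}\le\langle\rho,z-a\rangle+c_y\|\rho\|,\quad\forall y\in K_\delta,\tag{7}$$
$$\langle\rho,z-z^*\rangle\ge0,\qquad\forall z^*\in S_\delta.\tag{8}$$

*Proof.* Write $\rho=(\rho_x,\rho_u)$, so that $\rho_x=x-p_x$. Taking $\zeta=p+(0,e_i)$ in (3) for each coordinate vector $e_i$ gives $\alpha(g(p_x)-\delta)\le-\rho_u$. Together with (5), this proves (6).

Next, $\langle\rho,z-p\rangle=\|\rho\|^2+\langle\rho,v\rangle\ge0$ and $R(z)-\alpha G(p)=\rho-\alpha G_\delta(p)$. Hence (3) implies
$$\langle\rho,z-\zeta\rangle\ge\alpha\langle G_\delta(p),p-\zeta\rangle,\qquad\forall\zeta\in Z.$$
For $\zeta\in S_\delta$ the right side is nonnegative by Lemma 1(b), which proves (8). For $\zeta=(y,0)$ with $y\in K_\delta$, convexity and monotonicity give
$$\langle G_\delta(p),p-\zeta\rangle\ge\langle F(p_x),p_x-y\rangle+\langle p_u,\delta-g(y)\rangle\ge\langle F(y),p_x-y\rangle .$$
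Now (7) follows from the Cauchy–Schwarz inequality and (6). □

The following lemma takes the place of a multiplier.

**Lemma 4.** *Suppose that $\Omega^*_\delta$ is nonempty and bounded. Let $B$ be a closed ball, centered at some $x^*\in\Omega_\delta^*$, whose interior contains $\Omega^*_\delta$. Define*
$$\Theta(x)=\max_{y\in K_\delta\cap B}\langle F(y),x-y\rangle .$$

*(a) For every $\varepsilon>0$ there is $\lambda>0$ such that $\Theta+\lambda\Gamma\ge-\varepsilon$ on $\Omega$.*

*(b) If $x_k\in\Omega$, $\Gamma(x_k)\to0$, and $\limsup\Theta(x_k)\le0$, then $\operatorname{dist}(x_k,\Omega^*_\delta)\to0$.*

*Proof.* The functions $\Theta$ and $\Gamma$ are finite and convex, and both vanish at $x^*$. The choice $y=x^*$ shows that $\Theta\ge0$ on $K_\delta$. By Lemma 1(b), every zero of $\Theta$ in $K_\delta\cap\operatorname{int}B$ lies in $\Omega^*_\delta$.

Suppose that $\Theta$ vanished at a point of $K_\delta\cap\partial B$. It would then vanish on the segment joining this point to $x^*$, and the closed set $\Omega^*_\delta$ would meet $\partial B$. This is impossible, so $\Theta>0$ on $K_\delta\cap\partial B$.

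As $\lambda\to\infty$, the continuous functions $\Theta+\lambda\Gamma$ increase to $+\infty$ on $\Omega\setminus K_\delta$, and they equal $\Theta$ on $K_\delta$. By compactness there are $\lambda,c>0$ such that $\Theta+\lambda\Gamma\ge-\varepsilon$ on $\Omega\cap B$ and $\Theta+\lambda\Gamma\ge c$ on $\Omega\cap\partial B$. Convexity along segments from $x^*$ extends the second bound to $\Omega\setminus B$. This proves (a).

In (b), the same bound forces $x_k\in B$ for large $k$. Every accumulation point is then a zero of $\Theta$ in $K_\delta\cap B$, and so lies in $\Omega_\delta^*$. □

## 3. Second-Order Differential Equation System

The system of [6], with positive parameters, is
$$\begin{aligned}
\mu_1\ddot x+\beta_1\dot x+x&=\Pi_\Omega\big(x-\alpha(F(\bar x)+\mathcal Jg(\bar x)^T\bar u)\big),\\
\mu_2\ddot u+\beta_2\dot u+u&=\Pi_+(u+\alpha g(\bar x)),
\end{aligned}\tag{9}$$
where $\bar u=\Pi_+(u+\alpha g(x))$ and $\bar x=\Pi_\Omega(x-\alpha(F(x)+\mathcal Jg(x)^T\bar u))$. We first record what the energy method of [7, 8] gives for this unchanged system.

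**Proposition 1.** *Let $S\ne\emptyset$, and let $F$, $g$, $\mathcal Jg^T$ have Lipschitz constants $|F|$, $|g|$, $|\mathcal J|$. Let $z=(x,u)$ solve (9) on $[t_0,\infty)$ with $\|\bar u(t)\|\le C_0$, and put*
$$\nu=\alpha\big((|F|+C_0|\mathcal J|)^2+|g|^2\big)^{1/2}.$$
*If $\nu<1$ and $(1+\nu)\mu_i<\beta_i^2$ for $i=1,2$, then $z(t)$ converges to a point of $S$.*

*Proof.* Let $z^*\in S$. Apply Lemma 2 with $\hat z=z$, $p=z^*$, $h_0=\alpha G(x,\bar u)$, and $h_1=\alpha G(\bar x,\bar u)$. Then $q$ is the right side of (9), $\langle h_1,\bar z-z^*\rangle\ge0$, and $\|b_1\|\le\|h_1-h_0\|\le\nu\|b_0\|$. Consequently,
$$(1+\nu)Q-\|b_0+b_1\|^2\ge(\nu\|b_0\|-\|b_1\|)(\|b_0\|-\nu\|b_1\|)\ge0 .$$
Thus $\langle z-q,z-z^*\rangle\ge\kappa\|z-q\|^2$ with $\kappa=1/(1+\nu)$. Writing $z_1=x$ and $z_2=u$, this reads
$$\dot H+\sum_i\big[(\kappa\beta_i^2-\mu_i)\|\dot z_i\|^2+\kappa\mu_i^2\|\ddot z_i\|^2\big]\le0,$$
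where
$$H=\sum_i\Big[\tfrac{\beta_i}2\|z_i-z_i^*\|^2+\mu_i\langle\dot z_i,z_i-z_i^*\rangle+\kappa\mu_i\beta_i\|\dot z_i\|^2\Big].$$
The form $H$ is positive definite because $\mu_i<2\kappa\beta_i^2$. Hence $z$ is bounded, $\dot z,\ddot z\in L^2$, and $\dot z\to0$. Moreover, $(1-\nu)\|z-\bar z\|\le\|z-q\|\in L^2$.

Along some sequence $t_k\to\infty$, therefore, $z-\bar z\to0$ and $z$ converges. By the formulas for $\bar x$ and $\bar u$, the limit lies in $S$. Choose it as $z^*$. Then $H$ is nonincreasing and $H(t_k)\to0$, so $z(t)\to z^*$. □

The proof in [6] uses $S\neq\emptyset$, $\|\bar u\|\le C_0$, $\nu^2<1/2$, and $\mu_i<\beta_i^2/2$, so Proposition 1 already strengthens that result. To remove the hypotheses, we now change the system.

Let $\alpha,\beta,\mu,t_0>0$ and $0<\bar\eta<1$. For $t\ge t_0$, define the anchored velocity and the extrapolated point by
$$w=\dot z+\frac2t(z-a),\qquad\hat z=(\hat x,\hat u)=z+\beta w.\tag{10}$$
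The new second-order system and its control are
$$\begin{aligned}
\mu\eta\,\dot w+\beta w+z&=\Pi_Z\big(\hat z-\eta(\beta w+\alpha G(\bar z))\big),\\
\bar z&=\Pi_Z\big(\hat z-\eta(\beta w+\alpha G(\hat z))\big),
\end{aligned}\tag{11}$$
with arbitrary $z(t_0)$ and $\dot z(t_0)$. The step $\eta=\eta(t,z,w)$ is a feedback. We call it *admissible* if it is continuous, takes values in $(0,\bar\eta]$, and satisfies
$$\eta\alpha\|G(\bar z)-G(\hat z)\|\le\tfrac12\|\bar z-\hat z\|+\eta t^{-3}.\tag{12}$$
The anchor comes from [12, 13], and evaluation at an extrapolated point appears in [20, 21]. Condition (12) is Khobotov's test [22] with a tolerance of the kind used by Nesterov [23].

*Remark 1.* An admissible feedback always exists. Put $\bar z_\theta=\Pi_Z(\hat z-\theta(\beta w+\alpha G(\hat z)))$ and, with $0/0=0$,
$$\ell=\max_{0\le\theta\le1}\frac{\max\{\alpha\|G(\bar z_\theta)-G(\hat z)\|-t^{-3},\,0\}}{\|\bar z_\theta-\hat z\|},\qquad\eta=\frac{\bar\eta}{1+2\ell}.\tag{13}$$
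The numerator vanishes near every zero of the denominator. The quotient is therefore jointly continuous in $(\theta,t,z,w)$, and $\ell$ is continuous. Taking $\theta=\eta$ gives (12).

For Lipschitz data no maximization is needed. In that case
$$\|G(\bar z)-G(\hat z)\|\le(|F|+|g|+|\mathcal J|\|\hat u\|)\|\bar z-\hat z\|,$$
so one can use $\ell=\alpha(|F|+|g|+|\mathcal J|\|\hat u\|)$.

The next lemma shows that the control drives $\hat z$ toward $P(z)$ with a strength that does not deteriorate when $\eta$ is small.

**Lemma 5.** *Along a solution of (10)–(11) with an admissible feedback, let $r=R(z)$ and $s=\hat z-P(z)=\beta w+r$. Then*
$$\mu\langle\dot w,s\rangle\le-(1-\bar\eta)\|s\|^2+t^{-6}.\tag{14}$$

*Proof.* Apply Lemma 2 with $p=P(z)$, $h_0=\eta(\beta w+\alpha G(\hat z))$, and $h_1=\eta(\beta w+\alpha G(\bar z))$. Then $\hat z-q=-\mu\eta\dot w$. Monotonicity on $Z$ and (3) give $\alpha\langle G(\bar z),\bar z-p\rangle\ge\langle r,\bar z-p\rangle$. Since $\bar z-p=s-b_0$, we obtain
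$$\langle h_1,\bar z-p\rangle\ge\eta\langle s,s-b_0\rangle\ge\eta(1-\eta)\|s\|^2-\tfrac14\|b_0\|^2 .$$
By (12),
$$Q\ge\|b_0\|^2+\|b_1\|^2-\big(\tfrac32\|b_0\|+\eta t^{-3}\big)\|b_1\|\ge\tfrac14\|b_0\|^2-\eta^2t^{-6}.$$
Insert both bounds in (2), divide by $\eta$, and use $\eta\le\bar\eta<1$. □

We measure the excess constraint violation by
$$V(t)=\operatorname{dist}(x(t),\Omega)+\|\Pi_+(g(x(t))-\delta)\|.$$

**Theorem 1.** *Let $F$ be continuous and monotone, $g$ convex and differentiable, and $\Omega$ nonempty, closed, and convex. Let the feedback be admissible and let $\mu<(1-\bar\eta)\beta^2$. Then (10)–(11) has a solution for all initial data, and every maximal solution $z=(x,u)$ is defined on $[t_0,\infty)$. Each such solution has the following properties.*

*(i) If $K\neq\emptyset$, every accumulation point of $x(t)$ as $t\to\infty$ solves (1). Moreover, there is a constant $C$ such that*
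$$\langle F(y),x(t)-y\rangle\le\frac{2\beta c_y^2}{\alpha t}+\frac C{t^2},\qquad\forall y\in K,\ t\ge t_0.$$

*(ii) If $\Omega^*_\delta$ is nonempty and bounded, in particular if $\Omega$ is compact, then*
$$\operatorname{dist}(x(t),\Omega_\delta^*)\to0,\qquad V(t)=o(t^{-1/2}),\qquad u(t)=\frac{\alpha t}{3\beta}\delta+o(t^{1/2}).$$

*(iii) If $S_\delta\ne\emptyset$, then $x(t)$ and $u(t)-\alpha t\delta/(3\beta)$ are bounded, $\operatorname{dist}(x(t),\Omega^*_\delta)\to0$, and $V(t)=O(1/t)$. Also, $\langle F(y),x(t)-y\rangle\le O(1/t)$, uniformly for $y$ in bounded subsets of $K_\delta$.*

*(iv) If $S\neq\emptyset$, then $z(t)\to\Pi_S(a)$, $\|\dot z(t)\|=O(1/t)$, and*
$$\|R(z(t))\|\le\frac{4\beta\operatorname{dist}(a,S)}t+O(t^{-3/2}).$$
*If in addition $F$ and $\mathcal Jg$ are locally Lipschitz, then $\|z-\Pi_Z(z-\alpha G(z))\|=O(1/t)$.*

*Proof.* We keep the notation $p,r,s,\rho$ of Lemmas 3 and 5, so that $r=\rho+v$. Constants denoted by $C$ may depend on the trajectory, but not on $t$, $y$, or the numbers $\varepsilon,c$ introduced below.

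*Step 1: existence.* In the variables $(z,w)$, the system is of first order with a continuous right side. Peano's theorem gives local solutions. By (10),
$$\beta\dot z=s-r-\frac{2\beta}t(z-a).\tag{15}$$
By (4), $r(t)$ is locally Lipschitz, and almost everywhere
$$\langle\dot r,\dot z\rangle\ge\|\dot r\|^2,\qquad\|\dot r\|\le\|\dot z\|,\qquad\dot s=\beta\dot w+\dot r.\tag{16}$$
All functions differentiated below are locally Lipschitz, and differential relations are understood almost everywhere.

Since $\|r\|\le\|R(a)\|+\|z-a\|$, equation (15) gives $\|\dot z\|\le C(1+\|s\|+\|z-a\|)$. By (14) and (16),
$$\langle s,\dot s\rangle\le\frac\beta\mu t_0^{-6}+\|s\|\|\dot z\|.$$
Thus $Y=\|s\|^2+\|z-a\|^2$ satisfies $\dot Y\le C(1+Y)$. It follows that $(z,w)$ is bounded on bounded time intervals, so maximal solutions are global.

*Step 2: two energy functions.* Define
$$E=\frac{t^3}2\big(\|\rho\|^2+\|s\|^2\big)+t^3\langle\rho,v\rangle+2\beta t^2\langle\rho,z-a\rangle.\tag{17}$$
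This is modeled on the anchor energy of [12]. The terms containing $s$ and $v$ account for the explicit control and for inconsistency.

Equation (15) gives the two identities
$$\rho+v+\frac{2\beta}t(z-a)=s-\beta\dot z,\qquad\frac d{dt}\big(\beta t^2(z-a)\big)=t^2(s-\rho-v).$$
Using them and $\dot\rho=\dot r$, we find
$$\begin{aligned}\dot E={}&t^3\big[2\langle\dot r,s\rangle-\beta\langle\dot r,\dot z\rangle+\beta\langle s,\dot w\rangle\big]\\&+t^2\big[\tfrac32\|s\|^2+2\langle\rho,s\rangle-\tfrac12\|\rho\|^2+\langle\rho,v\rangle\big].\end{aligned}$$
By (16), $2\langle\dot r,s\rangle-\beta\langle\dot r,\dot z\rangle\le\|s\|^2/\beta$. Also, $2\langle\rho,s\rangle\le\frac14\|\rho\|^2+4\|s\|^2$. Put
$$\gamma=\frac{(1-\bar\eta)\beta}{\mu}-\frac1\beta>0.$$
Then (14) yields
$$\dot E\le-\big(\gamma t-\tfrac{11}2\big)t^2\|s\|^2-\frac{t^2}4\|\rho\|^2+t^2\langle\rho,v\rangle+\frac\beta\mu t^{-3}.\tag{18}$$

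The term $t^2\langle\rho,v\rangle$ has the wrong sign. To cancel it, set
$$\xi=z-a+\frac t{3\beta}v,\qquad N=\frac32\beta^2t\|\xi\|^2.$$
From (15), $\beta\dot\xi=s-\rho-2\beta\xi/t$. Therefore,
$$\begin{aligned}\dot N&=-\tfrac92\beta^2\|\xi\|^2+3\beta t\langle\xi,s\rangle-3\beta t\langle\rho,z-a\rangle-t^2\langle\rho,v\rangle\\&\le\tfrac12t^2\|s\|^2-3\beta t\langle\rho,z-a\rangle-t^2\langle\rho,v\rangle .\end{aligned}$$
Adding this to (18), we obtain, for $t\ge t_1=\max\{t_0,12/\gamma\}$,
$$\dot E+\dot N\le-\frac\gamma2t^3\|s\|^2-\frac{t^2}4\|\rho\|^2-3\beta t\langle\rho,z-a\rangle+\frac\beta\mu t^{-3}.\tag{19}$$

We also need a lower bound for $E$. Combine (17) with $\langle\rho,v\rangle\ge0$, inequality (7), and $2\beta c_y\|\rho\|\le t\|\rho\|^2/4+4\beta^2c_y^2/t$. The result is
$$2\alpha\beta\langle F(y),x-y\rangle+\frac t4\|\rho\|^2\le\frac{4\beta^2c_y^2}t+\frac E{t^2},\qquad\forall y\in K_\delta.\tag{20}$$

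*Step 3: proof of (i).* Here $\delta=0$ and $v=0$, so (18) shows that $E\le C$ on $[t_0,\infty)$. The stated estimate follows from (20).

Let $t_k\to\infty$ and $x(t_k)\to x'$. For one fixed $y\in K$, inequality (20) shows that $t_k\|\rho(t_k)\|^2$ is bounded, so $\rho(t_k)\to0$. By (6), $p_x(t_k)\to x'$ and $x'\in K$. Passing to the limit in (20) gives $\langle F(y),x'-y\rangle\le0$ for all $y\in K$. Hence $x'\in\Omega^*$ by Lemma 1(b).

*Step 4: an estimate common to (ii) and (iii).* Suppose that, for some $\varepsilon,c\ge0$,
$$\langle\rho,z-a\rangle\ge-\varepsilon-c\|\rho\|,\qquad\forall t\ge t_0.\tag{21}$$
The two middle terms on the right of (19) then sum to at most $3\beta\varepsilon t+9\beta^2c^2$. Integration gives, for $t\ge t_1$,
$$E+N+\frac\gamma2\int_{t_1}^t\tau^3\|s\|^2d\tau\le C+\frac32\beta\varepsilon t^2+9\beta^2c^2t.\tag{22}$$
On the other hand, (17), (6), and (21) imply
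$$E\ge\frac{t^3}4\|\rho\|^2+\frac{t^3}2\|s\|^2-2\beta\varepsilon t^2-4\beta^2c^2t .$$
Consequently,
$$\frac{t^3}4\|\rho\|^2+\frac{t^3}2\|s\|^2+N+\frac\gamma2\int_{t_1}^t\tau^3\|s\|^2d\tau\le C+\frac72\beta\varepsilon t^2+13\beta^2c^2t.\tag{23}$$

*Step 5: proof of (ii).* Take $B$ and $\Theta$ from Lemma 4, and let $c_B=\max_{y\in K_\delta\cap B}c_y$. By (7),
$$\alpha\Theta(p_x)\le\langle\rho,z-a\rangle+c_B\|\rho\|.\tag{24}$$
Together with Lemma 4(a) and (6), this shows that for every $\varepsilon>0$, inequality (21) holds with some $c$. Divide (22) and (23) by $t^2$, let $t\to\infty$, and then let $\varepsilon\to0$. We obtain
$$t\|\rho\|^2\to0,\qquad\|\xi\|^2/t\to0,\qquad\limsup_{t\to\infty}E/t^2\le0.$$
Since $2\beta\langle\rho,z-a\rangle\le E/t^2$, inequality (24) gives $\limsup\Theta(p_x)\le0$. By (6), $\Gamma(p_x)\to0$ and $x-p_x\to0$. Lemma 4(b) now yields $\operatorname{dist}(x(t),\Omega_\delta^*)\to0$.

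In particular, $x$ and $p_x$ are bounded. As $g$ is Lipschitz on bounded sets, (6) gives $V=O(\|\rho\|)=o(t^{-1/2})$. The formula for $u$ is the second component of $\xi=o(t^{1/2})$.

*Step 6: proof of (iii).* By (8), inequality (21) holds with $\varepsilon=0$ and $c=\operatorname{dist}(a,S_\delta)$. Hence (22) and (23) give
$$E\le O(t),\quad\|\rho\|+\|s\|=O(1/t),\quad\xi=O(1),\quad\int_{t_1}^t\tau^3\|s\|^2d\tau=O(t).\tag{25}$$
The boundedness assertions follow from $\xi=O(1)$, the bound on $V$ from (6), and the bound on $\langle F(y),x-y\rangle$ from (20). By these bounds and Lemma 1(b), all accumulation points of the bounded curve $x(t)$ lie in $\Omega^*_\delta$. Thus $\operatorname{dist}(x(t),\Omega^*_\delta)\to0$.

*Step 7: proof of (iv).* Now $\delta=0$, $S_\delta=S$, and $\rho=r$. Put $z^*=\Pi_S(a)$ and $c=\|a-z^*\|$. Step 3 and (8) give
$$\tfrac12t^3\|r\|^2-2\beta ct^2\|r\|\le E\le C,$$
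where we may take $C\ge0$. Hence $\|r\|\le4\beta c/t+\sqrt{2C}\,t^{-3/2}$. By (25) and (15), $z$ is bounded and $\dot z=O(1/t)$.

Every accumulation point of $z$ is a zero of $R$ and so belongs to $S$. Lemma 1(a) then gives $\limsup\langle a-z^*,z-z^*\rangle\le0$. For $\phi=\frac12\|z-z^*\|^2$, relations (15) and (8) yield
$$\frac d{dt}(t^4\phi)\le Ct^4\|s\|+2t^3\langle a-z^*,z-z^*\rangle .$$
By (25) and the Cauchy–Schwarz inequality, $\int_{t_1}^t\tau^4\|s\|\,d\tau=O(t^{7/2})$. Integrating and dividing by $t^4$, we conclude that $\phi\to0$.

Finally, $p=\Pi_Z(z-\alpha G(p))$ implies
$$\|z-\Pi_Z(z-\alpha G(z))\|\le\|r\|+\alpha\|G(z)-G(p)\|.$$
The right side is $O(1/t)$ when $G$ is locally Lipschitz. □

*Remark 2.* The rates refer to the time variable of (11) and are not oracle complexity bounds. If $S\ne\emptyset$ and $F$, $\mathcal Jg$ are locally Lipschitz, then $(z,w)$ is bounded and the feedback (13) stays bounded away from zero. In that case the rate is obtained with a bounded gain $1/\eta$. In the other cases the gain may be unbounded. Parts (i)–(iii) do not assert convergence to a single point when there are several solutions.

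## 4. Examples

All three examples are verified analytically.

**Example 1** (the dual bound cannot be dropped for (9)). Let $\Omega=[-1,1]$, $F(x)=x$, and $g(x)=\sqrt{1+x^2}-5/4$. The data are Lipschitz, $F$ is strongly monotone, Slater's condition holds, and $\Omega^*=\{0\}$.

Put $b=g(\pm1)>0$. For any positive parameters, choose $u_0\ge2\sqrt2/\alpha$ and set
$$x(t)\equiv1,\qquad u(t)=u_0+\alpha b(t-t_0)/\beta_2 .$$
Then $\bar u\ge u_0$, and so $\bar x=\Pi_\Omega(1-\alpha(1+\bar u/\sqrt2))=-1$. The right sides of (9) equal $1$ and $u+\alpha b$. Thus $(x,u)$ solves (9), although $x(t)$ is infeasible for all $t$. In contrast, Theorem 1(iv) gives $x(t)\to0$ for the new system from all initial data.

**Example 2** (no multiplier, with or without feasible points). Let
$$\Omega=[-1,1]^2,\qquad F(x)=(x_2+2,\,1-x_1),\qquad g(x)=x_1^2+b,\quad b\ge0.$$
The mapping $F$ is monotone and is not a gradient. Here $\delta=b$, $K_\delta=\{0\}\times[-1,1]$, and $\Omega_\delta^*=\{(0,-1)\}$.

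At $(0,-1)$ we have $\mathcal Jg=0$ and $F_1=1$, while the bounds on $x_1$ are inactive. Hence $S_\delta=\emptyset$. For $b>0$, the set $K$ is empty as well. Theorem 1(ii) nevertheless gives $x(t)\to(0,-1)$ and $3\beta u(t)/(\alpha t)\to b$.

**Example 3** (the damping threshold). Theorem 1 covers every $\mu<\beta^2$, by taking $\bar\eta<1-\mu/\beta^2$. Now let $\mu>\beta^2$, and let $\bar\eta\in(0,1)$ be arbitrary.

Identify $\Omega=\mathbb R^2$ with $\mathbb C$, and take $g\equiv-1$, $a=0$, and $\alpha F(x)=i\theta x$ with $0<\theta\le1/2$. Then $S=\{0\}$, and the constant feedback $\eta=\bar\eta$ is admissible. Writing $w$ for its primal component, the primal equations are
$$\dot x=w-\frac2tx,\qquad\mu\dot w=-(1-i\eta\theta)\big(\beta(1+i\theta)w+i\theta x\big).$$
The limiting system has the characteristic equation
$$\mu\lambda^2+(1-i\eta\theta)\big(\beta(1+i\theta)\lambda+i\theta\big)=0,$$
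with roots
$$\lambda_1=-\frac{i\theta}\beta+\frac{\mu-\beta^2}{\beta^3}\theta^2+O(\theta^3),\qquad\lambda_2=-\frac\beta\mu+O(\theta).$$
For small $\theta$, therefore, $\operatorname{Re}\lambda_1>0>\operatorname{Re}\lambda_2$.

Let $(\zeta_1,\zeta_2)$ be the corresponding eigencoordinates. The time-dependent coefficient is $O(1/t)$, so for some $c>0$ and all large $t$,
$$\frac d{dt}\big(|\zeta_1|^2-|\zeta_2|^2\big)\ge c\big(|\zeta_1|^2+|\zeta_2|^2\big).$$
Any solution with $|\zeta_1|>|\zeta_2|$ at such a time grows exponentially, and it extends back to $t_0$ by linearity. If $x$ were bounded, $w$ would be bounded too, since $\operatorname{Re}[(1-i\eta\theta)(1+i\theta)]>0$. Hence $x(t)$ is unbounded, and parts (ii)–(iv) of Theorem 1 fail.

## 5. Conclusions

With an anchor, an extrapolation, and a feedback step, the second-order system with a controlled process needs neither Lipschitz data nor a bound on the dual trajectory. Its primal accumulation points solve (1) whenever the constraints are consistent. Its primal trajectory approaches the least-violation solutions whenever these form a nonempty bounded set. When a saddle point exists, the whole trajectory converges, with resolvent residual $O(1/t)$. The damping threshold $\mu=\beta^2$ is exact for this family of systems. The boundary case itself and the cost of a time discretization are not treated here.
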